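# The best data-driven weight for the CUSUM estimator of a small change

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a data-driven weight can improve the weighted CUSUM change-point estimator. The setting is one interior change in mean of size $\delta_n\to0$, with $n\delta_n^2/\log\log n\to\infty$ and i.i.d. errors of finite variance. We prove local asymptotic minimax bounds for the mean squared error over all data-driven exponents in $[0,1/2]$, and over all data-driven weights $1/q$ with $q$ concave. In each class a single rule attains the bound at every location and for every error law. The best exponent beats least squares at every location except the middle, but it closes less than half of the gap to an efficient estimator.

## 1. Introduction

A change in mean is commonly located by maximising a CUSUM process multiplied by a weight $(x(1-x))^{-\gamma}$, $\gamma\in[0,1/2]$, or by a more general weight $1/q(x)$ (Csörgő and Horváth, 1997). For fixed $\gamma$ and small changes the limit law is known (Antoch et al., 1995; Stryhn, 1996), and so is the optimal rate (Verzelen et al., 2023). The choice $\gamma=1/2$ gives least squares. For weak signals other weights can be better, depending on the location of the change (Baek, 2018).

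Schwaar (2020) therefore proposed the plug-in exponent $g(\hat\tau)$, where $\hat\tau$ is the least squares estimate of the relative location, and showed that it preserves the rate. That paper leaves open which $g$ is optimal and whether there is a uniformly best estimator. We answer both questions for the asymptotic mean squared error of weighted CUSUM estimators under a small interior change, as specified in (2) below.

Measure this error in units of $\sigma^4/\delta_n^4$. For normal errors, least squares has risk $26$, and the best risk of any estimator is $16\zeta(3)\approx19.23$ (Ibragimov and Has'minskii, 1981; Rubin and Song, 1995). Chan (2023) gives a corresponding lower bound for the absolute error. To our knowledge, no weighted CUSUM estimator was known to go below $26$, and no bound above $16\zeta(3)$ was known for data-driven weights.

We find the exact bound (Theorem 3.2) and a rule that attains it without knowledge of any parameter (Theorem 3.3). The optimal risks at the relative location $\tau$ are as follows.

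| Class | Normal errors | Infinite Fisher information |
|---|---|---|
| plug-in exponents, $g$ continuous | $26$ | $26$ |
| data-driven exponents, $\tau=1/2$ | $26$ | $26$ |
| data-driven exponents, $\tau\ne1/2$ | strictly between $13+8\zeta(3)\approx22.62$ and $26$ | below $26$, with infimum $\frac{25}2+\frac{128}{15\pi}\approx15.22$ over $\tau$ |
| data-driven concave $q$ | strictly between $16\zeta(3)$ and $26$ | $\frac{256}{15\pi}-1\approx4.43$ |
| all estimators | $16\zeta(3)$ | $0$ |

The last column covers exponential, Poisson and uniform errors. It is also a lower bound for every other error law.

The reason for these limits is geometric. However a concave $q$ is chosen, the estimator is a point where the CUSUM path touches its concave majorant, and near the change these points are sparse. This kind of geometry is used for fast computation by Romano et al. (2023). Here it restricts the available decisions.

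Section 2 fixes the model and the risk. Section 3 contains the bounds and the optimal rule, and Section 4 compares them with plug-in weights. The explicit constant is computed in the appendix.

## 2. The weighted CUSUM estimator and its risk

We observe
$$X_i=\mu+\delta\,1\{i>m\}+\varepsilon_i,\qquad 1\le i\le n.\tag{1}$$
The $\varepsilon_i$ are i.i.d. with law $F$, mean $0$ and variance $\sigma^2\in(0,\infty)$. Throughout, $\mu$ and $F$ are fixed, while $\delta=\delta_n$ and $m=m_n$ satisfy
$$\delta\to0,\qquad n\delta^2/\log\log n\to\infty,\qquad m/n\to\tau\in(0,1).\tag{2}$$
Put $h=\delta^2/\sigma^2$. Let $I=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I=\infty$ otherwise. Then $\kappa=\sigma^2I\in[1,\infty]$, and $\kappa=1$ for normal errors.

For $q:(0,1)\to(0,\infty)$, let $\hat m(q)$ be the smallest maximiser of
$$|C_k|/q(k/n),\qquad C_k=\sum_{i\le k}(\bar X-X_i),\quad 1\le k<n.$$
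We consider the classes
$$\mathcal P=\{q_\gamma(x)=(x(1-x))^\gamma:0\le\gamma\le\tfrac12\}\ \subset\ \mathcal C=\{q\text{ positive and concave}\}.$$
For $\mathcal Q\in\{\mathcal P,\mathcal C\}$, a **$\mathcal Q$-rule** is any estimator $\hat m$ that lies in $\{\hat m(q):q\in\mathcal Q\}$ for every sample. The weight may thus depend on the data in an arbitrary way.

We use the local asymptotic risk
$$\operatorname{AMSE}_\tau(\hat m)=\lim_{K\to\infty}\liminf_{n\to\infty}\ \max_{m:\,h|m-\lfloor\tau n\rfloor|\le K}E_m\min\{h^2(\hat m-m)^2,K\}.\tag{3}$$
The local maximum rules out gains from guessing $m$. If $h|\hat m-m|$ converges in law to $|T|$ along every sequence with $m/n\to\tau$, then (3) equals $ET^2$.

## 3. Concave majorant technique

### 3.1. Limit problem

Let $W,\tilde W$ be independent two-sided standard Brownian motions, and let $Y(t)=W(t)-|t|/2$. For a closed interval $J\subset[-\frac12,\frac12]$ containing $0$, put
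$$\mathcal V_J=\{v\in\mathbb R: v\text{ maximises }Y(t)+st\text{ for some }s\in J\}.$$
This set is closed. If $s<s'$, every maximiser for $s$ is at most every maximiser for $s'$. For $s=\pm\frac12$ there is almost surely no maximiser.

For $\kappa<\infty$ let
$$\Lambda(t)=W(t)+\sqrt{\kappa-1}\,\tilde W(t)-\kappa|t|/2,\qquad p=\frac{e^\Lambda}{\int e^\Lambda},\qquad \xi=\int t\,p(t)\,dt.$$
For $\kappa=\infty$ let $\xi=0$. Our bound is
$$R_\kappa(J)=\frac{16\zeta(3)}{\kappa^2}+E\operatorname{dist}(\xi,\mathcal V_J)^2.\tag{4}$$
With $\mathcal P$ we associate the interval $J$ with endpoints $0$ and $\frac12-\tau$, and we write $R^{\mathcal P}_\kappa(\tau)$ for (4). With $\mathcal C$ we associate $J=[-\frac12,\frac12]$ and write $R^{\mathcal C}_\kappa$.

We use three known facts.

**(F1)** For fixed $a>0$, the process $W(t)-at$, $t\ge0$, has an a.s. unique maximiser. Its maximum is exponential with rate $2a$. Given that the maximum is $y$, the maximiser is inverse Gaussian with mean $y/a$ and variance $y/a^3$ (Williams, 1974). Their joint density is
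$$f_a(y,r)=2ay(2\pi r^3)^{-1/2}e^{-(y+ar)^2/(2r)}.$$

**(F2)** Almost surely, this process has at most two maximisers for all $a>0$ simultaneously. Indeed, Brownian motion touches its piecewise linear concave majorant only at the vertices (Groeneboom, 1983).

**(F3)** $E\xi^2=16\zeta(3)/\kappa^2$ (Rubin and Song, 1995, and Brownian scaling).

By (F1), for fixed $|s|<\frac12$ the maximiser $V_s$ of $Y(t)+st$ is a.s. unique. Its law goes back to Bhattacharya and Brockwell (1976). Conditioning on the one-sided maxima gives
$$E[V_s^2;V_s>0]=\rho(\tfrac12-s),\qquad E[V_s^2;V_s<0]=\rho(\tfrac12+s),\tag{5}$$
where
$$\rho(a)=\int_0^\infty2ae^{-2ay}\big(1-e^{-2(1-a)y}\big)\Big(\frac{y^2}{a^2}+\frac y{a^3}\Big)dy=\frac1{a^4}-\frac1{2a^2}-\frac1{2a}.$$
In particular $EV_0^2=26$.

Let $\mathbb B$ be the separable Banach space of continuous $w$ with $w(0)=0$ and $w(t)/t\to0$ as $|t|\to\infty$, with norm $\|w\|=\sup_t|w(t)|/(1+|t|)$. Maximisers have the following stability property.

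**(S)** Let $w_n\to w$ in $\mathbb B$ and $s_n\to s$. Let $v_n$ maximise $w_n(t)-|t|/2+s_nt$ over $\mathbb R$, or over intervals exhausting $\mathbb R$. Then every finite limit point of $(v_n)$ maximises $w(t)-|t|/2+st$. If $|s|<\frac12$, then $(v_n)$ is bounded.

The first statement follows from locally uniform convergence. For the second, the functions vanish at $0$ and are eventually negative outside a fixed compact set.

Let $T_J$ be a point of $\mathcal V_J$ nearest to $\xi$. Call a functional of $(Y,\Lambda)$ *equivariant* if it ignores additive constants and increases by $\theta$ when both paths are shifted to the right by $\theta$.

**Lemma 3.1.**

a) *If $S$ is a fixed countable dense subset of $J\cap(-\frac12,\frac12)$, then $\{V_s:s\in S\}$ is a.s. dense in $\mathcal V_J$.*

b) *For $\kappa<\infty$, the point $T_J$ is a.s. unique.*

c) *For $\kappa<\infty$ and equivariant $T$, we have $ET^2=E\xi^2+E(T-\xi)^2$. For every $\kappa$, we have $ET_J^2=R_\kappa(J)$.*

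**Proof.** a) Let $M^\pm(a)=\max_{t\ge0}(W(\pm t)-at)$, and put $a=\frac12-s$. The function
$$\Delta(a)=M^-(1-a)-M^+(a)$$
increases strictly and continuously from $-\infty$ to $\infty$ on $(0,1)$. Only at its zero $A$ does $Y(t)+st$ have maximisers on both half-lines.

The values of $a$ with two maximisers on the right are the kinks of the convex function $M^+$. They form a countable set that is independent of $M^-$, and each $M^-(1-a)$ has a continuous law. Hence $A$ is a.s. not such a value, and the same holds on the left. By (F2), no $s$ has more than two maximisers.

By monotonicity and (S), the smaller maximiser at $s$ is the limit of $V_{s'}$ as $s'\uparrow s$, and the larger one is the limit as $s'\downarrow s$. At each endpoint of $J$ there is a.s. at most one maximiser. This proves a).

b) A tie in $\mathcal V_J$ is also a tie for $J\cap[-\frac12+\frac1j,\frac12-\frac1j]$ when $j$ is large. We may therefore assume that $\mathcal V_J$ is bounded.

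Fix $N\in\mathbb N$ and write $W=W^0+Zu$, where $u$ is the tent function on $[N,N+1]$ and $Z$ is normal and independent of $W^0$. Condition on $(W^0,\tilde W)$. For all values of $Z$ with $\mathcal V_J\subset(-\infty,N)$, the set $\mathcal V_J$ is the same, because it is determined by the path on $(-\infty,N]$.

A tie then requires $\int(t-c)e^{\Lambda(t)}dt=0$, where $c<N$ is the midpoint of one of the countably many gaps of this set. The integral is strictly increasing in $Z$, so this has probability zero. Take the union over $N$.

c) This is the classical identity for Pitman estimators. Let $dP_\theta=e^{\Lambda(\theta)}dP$. By the Cameron–Martin theorem, changing $P$ to $P_\theta$ shifts $(Y,\Lambda)$ to the right by $\theta$, in law and up to additive constants. Since $p(t)=e^{\Lambda(t)}p(0)$,
$$E[(T-t)^2p(t)]=E_t[(T-t)^2p(0)]=E[T^2p(-t)].$$
Integration over $t$ gives $ET^2=E\operatorname{var}(p)+E(T-\xi)^2$, where $\operatorname{var}(p)$ is the variance of the density $p$. Taking $T=\xi$ shows
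$$E\operatorname{var}(p)=E\xi^2.\tag{6}$$
Now take $T=T_J$ and use (F3). For $\kappa=\infty$ the last assertion is the definition. ∎

**Theorem 3.1.** *Let $\kappa\in[1,\infty]$.*

a) $R^{\mathcal C}_\kappa>16\zeta(3)/\kappa^2$.

b) *The function $R^{\mathcal P}_\kappa$ is symmetric about $\frac12$ and strictly increasing on $(0,\frac12]$, with*
$$R^{\mathcal P}_\kappa(\tfrac12)=26,\qquad\lim_{\tau\downarrow0}R^{\mathcal P}_\kappa(\tau)=13+\tfrac12R^{\mathcal C}_\kappa.$$

c) $R_\infty(J)\le R_\kappa(J)\le R_1(J)$, *and* $R^{\mathcal C}_\infty=\frac{256}{15\pi}-1$.

**Proof.** The law of $(W,\tilde W)$ has full support in $\mathbb B^2$, since its Cameron–Martin space is dense. By dominated convergence, $\xi$ is continuous on $\mathbb B^2$.

a) For the paths $W(t)=\min(|t|,1)$ and $\tilde W=0$, we have $\xi=0\notin\mathcal V_{[-1/2,1/2]}$. By (S), $\xi\notin\mathcal V_{[-1/2,1/2]}$ holds on a neighbourhood of these paths, hence with positive probability.

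b) Time reversal gives $R_\kappa([0,s])=R_\kappa([-s,0])$, and Lemma 3.1 c) gives $R_\kappa(\{0\})=26$. The point $V_0$ is the largest element of $\mathcal V_{[-s,0]}$ and the smallest element of $\mathcal V_{[0,s]}$. Whichever side of $V_0$ contains $\xi$, it follows that
$$\operatorname{dist}(\xi,\mathcal V_{[-s,0]})^2+\operatorname{dist}(\xi,\mathcal V_{[0,s]})^2=(\xi-V_0)^2+\operatorname{dist}(\xi,\mathcal V_{[-s,s]})^2.$$
Thus $2R_\kappa([0,s])=26+R_\kappa([-s,s])$. Dominated convergence as $s\uparrow\frac12$ yields the limit.

For strict monotonicity, let $0\le s_1<s<s_2<s'<\frac12$. Take $\tilde W=0$, and let $Y$ be piecewise linear with knots $-2\epsilon,-\epsilon,1$ and successive slopes $\frac12,-s,-s',-\frac12$. The unique maximisers for $s_1$ and $s_2$ are $-2\epsilon$ and $-\epsilon$.

For small $\epsilon$ we also have $\xi\ge0$. This is trivial if $\kappa=\infty$. Otherwise it follows by continuity, because at $\epsilon=0$ we have $\Lambda(t)>\Lambda(-t)$ for all $t>0$, and so $\xi>0$.

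By (S), $V_{s_1}<V_{s_2}<\xi$ with positive probability. On this event $\mathcal V_{[0,s_2]}$ is strictly closer to $\xi$ than its subset $\mathcal V_{[0,s_1]}$.

c) We have $R_\kappa(J)=ET_J^2\ge E\operatorname{dist}(0,\mathcal V_J)^2=R_\infty(J)$. The nearest point for $\kappa=1$ is an equivariant function of $Y$ alone with values in $\mathcal V_J$. Applying Lemma 3.1 c) to it, for any finite $\kappa$, gives $R_1(J)\ge R_\kappa(J)$. The value of $R_\infty^{\mathcal C}$ is computed in Appendix A. ∎

### 3.2. Lower bound

Extend $Z_i=\mu+\varepsilon_i$ to an i.i.d. sequence indexed by $\mathbb Z$. For square integrable $\phi(Z_1)$, let $W_n[\phi]$ be the piecewise linear process that vanishes at $0$ and has increment $-\delta(\phi(Z_i)-E\phi(Z_i))$ over $[h(i-1-m),h(i-m)]$. Doob's inequality on the intervals $[-2^j,2^j]$ gives, for $h\le1$ and an absolute constant $c$,
$$E\|W_n[\phi]\|^2\le c\,\sigma^2\operatorname{Var}\phi(Z_1).\tag{7}$$
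It also shows that large $|t|$ contribute uniformly little to the norm. Hence Donsker's theorem holds in $\mathbb B$.

Write $W_n$ for the process with $\phi(x)=x/\sigma^2$, so that $W_n\Rightarrow W$. If $I<\infty$, the score $\psi=-(f'/f)(\cdot-\mu)$ satisfies $E\psi(Z_1)=0$, $\operatorname{Var}\psi(Z_1)=I$ and $\operatorname{Cov}(\psi(Z_1),Z_1)=1$. In that case
$$(W_n,W_n[\psi])\Rightarrow(W,\,W+\sqrt{\kappa-1}\,\tilde W).\tag{8}$$

Put $c_k=C_k/(n\delta)$, so that $Ec_k=(k\wedge m)(n-k\vee m)/n^2$. The law of the iterated logarithm, applied from both ends of the sample, gives
$$e_n:=\Big|\frac{\bar\varepsilon}\delta\Big|+\max_{1\le k<n}\frac{|c_k-Ec_k|}{q_{1/2}(k/n)}=O_P\Big(\sqrt{\frac{\log\log n}{n\delta^2}}\Big)=o_P(1).$$
The sample is a function of $W_n$. By Skorokhod's representation theorem, we may therefore treat these convergences as almost sure, together with any others that hold jointly with them.

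Let $J$ be the interval associated with $\mathcal Q$, and put $\mathcal V_n=\{h(\hat m(q)-m):q\in\mathcal Q\}$.

**Lemma 3.2.** *If $W_n\to W$ and $e_n\to0$ almost surely, the following hold almost surely.*

a) *Every finite limit point of a sequence $v_n\in\mathcal V_n$ lies in $\mathcal V_J$.*

b) *If $\gamma_n\in[0,\frac12]$ tends to a constant $\gamma$, then $h(\hat m(q_{\gamma_n})-m)\to V_s$ with $s=(\frac12-\gamma)(1-2\tau)$.*

c) *Every point of $\mathcal V_J$ is the limit of a sequence $v_n\in\mathcal V_n$.*

**Proof.** At $t=h(j-m)$, model (1) gives the identity
$$nh(c_j-c_m)=W_n(t)-\frac{|t|}2+\Big(\frac12-\frac mn+\frac{\bar\varepsilon}\delta\Big)t.$$
Let $q\in\mathcal C$, possibly depending on $n$ and the data, and let $q'$ be its right derivative. Put $k=\hat m(q)$ and suppose that $x=k/n\to\tau$. Then $c_k\to\tau(1-\tau)>0$. Maximality and concavity give
$$c_j\le c_k\frac{q(j/n)}{q(x)}\le c_k+c_k\frac{q'(x)}{q(x)}\,\frac{j-k}n,\qquad1\le j<n.$$
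The tangent to $q$ at $x$ is nonnegative on $[0,1]$, so $-1/(1-x)\le q'(x)/q(x)\le1/x$. Consequently, $h(k-m)$ maximises $W_n(t)-|t|/2+s_nt$ on $[h(1-m),h(n-1-m)]$, where
$$s_n=\tfrac12-\tau-\tau(1-\tau)\frac{q'(x)}{q(x)}+o(1).\tag{9}$$

a) Along a bounded subsequence of $(v_n)$ we have $x\to\tau$, because $nh\to\infty$. All limit points of (9) lie in $[-\frac12,\frac12]$. For $q=q_{\gamma_n}$, (9) reads $s_n=(\frac12-\gamma_n)(1-2\tau)+o(1)$, so they lie between $0$ and $\frac12-\tau$. Now apply (S).

b) Since $q_{\gamma_n}\ge q_{1/2}$ and $e_n\to0$, the criterion $|c_j|/q_{\gamma_n}(j/n)$ is uniformly close to
$$(y\wedge\tau)(1-y\vee\tau)/q_\gamma(y),\qquad y=j/n.$$
This function is continuous, strictly increasing up to $\tau$ and strictly decreasing afterwards. Hence $x\to\tau$, and (9) and (S) give the claim.

c) The proof of b) also applies to each fixed affine $q$ that is positive on $[0,1]$. For these $q$, the limit in (9) takes every value in $(-\frac12,\frac12)$. So in both classes $V_s$ is a limit of points of $\mathcal V_n$, for every fixed $s\in J\cap(-\frac12,\frac12)$. The set of such limits is closed, and Lemma 3.1 a) finishes the proof. ∎

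**Theorem 3.2.** *Assume (1) and (2). Let $\hat m$ be any $\mathcal Q$-rule, which may use knowledge of $F,\mu,\delta$ and $\tau$.*

a) $\operatorname{AMSE}_\tau(\hat m)\ge R_\kappa(J)$.

b) *Along every single sequence with $m/n\to\tau$,*
$$\lim_{K\to\infty}\liminf_{n\to\infty}E_m\min\{h^2(\hat m-m)^2,K\}\ge R_\infty(J).$$

**Proof.** By Lemma 3.2 a), $\liminf h|\hat m-m|\ge\operatorname{dist}(0,\mathcal V_J)$. Fatou's lemma gives b), and hence a) for $\kappa=\infty$.

Let $\kappa<\infty$ and $r=\operatorname{AMSE}_\tau(\hat m)<\infty$. Choose $n_1<n_2<\dots$ such that the maximum in (3), with parameter $K\in\mathbb N$ and $n=n_K$, is at most $r+1/K$. Take $m=\lfloor\tau n\rfloor$. Along a further subsequence, $h(\hat m-m)$ converges in law, jointly with (8), to some $T\in[-\infty,\infty]$. By Lemma 3.2 a), $T\in\mathcal V_J\cup\{\pm\infty\}$ almost surely.

A location family with finite Fisher information is locally asymptotically normal (Hájek, 1972). Apply this to the observations between $m$ and $m'=m+\lfloor\theta/h\rfloor$. The log-likelihood ratio of $m'$ against $m$ is then
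$$W_n[\psi](\theta)-\kappa|\theta|/2+o_P(1).$$
The risk at $m'$ is at least the expectation under $m$ of the loss times the likelihood ratio. Fatou's lemma therefore gives
$$E[(T-\theta)^2e^{\Lambda(\theta)}]\le r\qquad\text{for all }\theta\in\mathbb R.$$

We average over $\theta$, as in Girshick and Savage (1951). For an interval $S$ put
$$H_S=\min_{v\in\mathcal V_J}\frac{\int_S(v-t)^2e^{\Lambda(t)}dt}{\int_Se^{\Lambda(t)}dt}.$$
The shift property of $P_\theta$ gives $E_\theta H_S=EH_{S-\theta}$. Hence
$$r\ge\frac1{2K}E\Big[H_{[-K,K]}\int_{-K}^Ke^{\Lambda(\theta)}d\theta\Big]=\frac12\int_{-1}^1EH_{[-K(1+u),\,K(1-u)]}\,du.$$
Now $H_S$ is the variance of $p$ conditioned on $S$, plus the squared distance from the conditional mean to $\mathcal V_J$. As $S\uparrow\mathbb R$, it tends to $\operatorname{var}(p)+\operatorname{dist}(\xi,\mathcal V_J)^2$. Fatou's lemma, (6) and (F3) yield $r\ge R_\kappa(J)$. ∎

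### 3.3. Weight estimator

To attain the bound, we estimate $\xi$ and choose the weight whose estimate is nearest to it. The unknown score is estimated by a penalised quadratic criterion, an idea found in Cox (1985). For a fixed change, efficient estimation with unknown distributions was studied by Ritov (1990).

Fix $\phi_1,\phi_2,\ldots\in C_c^\infty(\mathbb R)$ with $|\phi_j|,|\phi_j'|,|\phi_j''|\le1$, whose span is dense in $C_c^1(\mathbb R)$ for the norm $\sup|\phi|+\sup|\phi'|$. The rule has four steps.

1. Split the sample at $m_0=\hat m(q_{1/2})$. Let $\hat\delta$ be the second segment mean minus the first. Put $\hat\eta=|\hat\delta|+(n\hat\delta^2)^{-1/2}$ and $d=\max\{1,\lfloor\log(1/\hat\eta)\rfloor\}$, with $d=1$ if $\hat\delta=0$.
2. Let $\Phi=(\phi_1,\dots,\phi_d)^\top$. Let $\hat\Sigma$ be the sample covariance matrix of the $\Phi(X_i)$, let $\hat\nu$ be the sample mean of the $\Phi'(X_i)$, and let $\hat u$ be the midpoint of the two segment means of the $\Phi(X_i)$. Put $\hat\beta=(\hat\Sigma+d^{-1}\mathrm{Id})^{-1}\hat\nu$.
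3. Put
$$G_k=-\hat\delta\,\hat\beta^\top\sum_{i\le k}(\Phi(X_i)-\hat u),\qquad\tilde m=\frac{\sum_{k=1}^{n-1}ke^{G_k}}{\sum_{k=1}^{n-1}e^{G_k}}.$$
4. Let $\hat m^*_{\mathcal Q}$ be the element of $\{\hat m(q):q\in\mathcal Q\}$ nearest to $\tilde m$, taking the smaller one in a tie.

**Theorem 3.3.** *Under (1) and (2), $h|\hat m^*_{\mathcal Q}-m|$ converges in law to $|T_J|$. Hence $\operatorname{AMSE}_\tau(\hat m^*_{\mathcal Q})=R_\kappa(J)$ for every $\tau$ and $F$.*

**Proof.** *Estimated parameters.* Put $\eta=|\delta|+(n\delta^2)^{-1/2}$, so that $\eta\to0$. Lemma 3.2 b) gives $m_0-m=O_P(\delta^{-2})$. For a 1-Lipschitz $\phi$, the two segment means of $\phi(X_i)$ differ from $E\phi(Z_1)$ and $E\phi(Z_1+\delta)$ by at most
$$\frac{2\max_k|\sum_{i\le k}(\phi(X_i)-E\phi(X_i))|+|\delta||m_0-m|}{\min(m_0,n-m_0)}=O_P(n^{-1/2})=O_P(|\delta|\eta).$$
In particular $\hat\delta/\delta=1+O_P(\eta)$. With probability tending to one, $d$ is therefore within $1$ of $\lfloor\log(1/\eta)\rfloor$. It suffices to treat each of these three deterministic sequences.

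Write $\tilde O(x)$ for $O_P(d^Nx)$ with some fixed $N$, so that $\tilde O(\eta)=o_P(1)$. The second-moment bounds for centred sums are uniform in the $\phi_j$. Passing to vectors and matrices therefore costs only a power of $d$. Put
$$\Sigma=\operatorname{Cov}\Phi(Z_1),\quad\nu=E\Phi'(Z_1),\quad\beta=(\Sigma+d^{-1}\mathrm{Id})^{-1}\nu,\quad u=\tfrac12E[\Phi(Z_1)+\Phi(Z_1+\delta)].$$
The errors of $\hat\Sigma$ and $\hat\nu$ are $\tilde O(|\delta|+n^{-1/2})$, and both inverse matrices have norm at most $d$. Hence
$$|\beta|\le d^{3/2},\qquad|\hat\beta-\beta|=\tilde O(\eta),\qquad|\hat u-u|=\tilde O(|\delta|\eta).$$

*Expansion of $G_k$.* With $D=\Phi(\cdot+\delta)-\Phi$, we have coordinatewise
$$\Phi(X_i)-u=\Phi(Z_i)-E\Phi(Z_i)\pm\tfrac12\delta\nu+O(\delta^2)+1\{i>m\}\big(D(Z_i)-ED(Z_i)\big),$$
with the plus sign for $i>m$. By (7), the last term contributes $\tilde O(|\delta|)(1+|t|)$ to $G_k-G_m$, where $t=h(k-m)$. An error of size $x$ in each summand contributes $\tilde O(x/|\delta|)|t|$. Thus, uniformly in $k$,
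$$G_k-G_m=W_n[\psi_d](t)-\sigma^2I_d|t|/2+o_P(1)(1+|t|),\tag{10}$$
where $\psi_d=\beta^\top\Phi$ and $I_d=\beta^\top\nu\ge\operatorname{Var}\psi_d(Z_1)$.

*Convergence of $I_d$.* As $d\to\infty$,
$$I_d=\max_{\alpha\in\mathbb R^d}\{2\alpha^\top\nu-\alpha^\top\Sigma\alpha-|\alpha|^2/d\}\ \uparrow\ \sup_{\phi\in C_c^1}\{2E\phi'(Z_1)-\operatorname{Var}\phi(Z_1)\}.$$
Huber (1981, Theorem 4.2) shows that $I=\sup_{\phi\in C_c^1}(E\phi'(Z_1))^2/E\phi(Z_1)^2$ for every $F$. So the limit is at least $I$. If $I<\infty$, the expression in the last braces equals $I-\operatorname{Var}(\phi-\psi)(Z_1)$. Therefore $I_d\to I$ in all cases, and for finite $I$ we have $\operatorname{Var}(\psi_d-\psi)(Z_1)\le I-I_d\to0$.

*Convergence of $\tilde m$.* If $I<\infty$, then (7), (8) and (10) give, in a Skorokhod representation, $G_k-G_m=\Lambda(t)+o(1)(1+|t|)$. Dominated convergence for the Riemann sums yields $h(\tilde m-m)\to\xi$.

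If $I=\infty$, then (7) and (10) give
$$G_k-G_m=\sigma^2I_d\{-|t|/2+o_P(1)(1+|t|)\}.$$
Fix $\epsilon>0$. With probability tending to one, this is at least $-\sigma^2I_d\epsilon/8$ for $|t|\le\epsilon/8$, and at most $-\sigma^2I_d|t|/4$ for $|t|>\epsilon$. Since $I_d\to\infty$, the terms with $|t|>\epsilon$ are negligible in the weighted mean of $t$. So $h(\tilde m-m)\to0=\xi$.

Finally, by Lemma 3.2 a) and c), the points of $\mathcal V_n$ nearest to $h(\tilde m-m)$ stay bounded, and their limit points are points of $\mathcal V_J$ nearest to $\xi$. For finite $\kappa$ there is only one such point, by Lemma 3.1 b). For $\kappa=\infty$ they all have the same absolute value. Lemma 3.1 c) gives the risk. ∎

Theorems 3.1–3.3 combine as follows.

**Corollary 3.1.** *Assume (1) and (2).*

a) *The rule $\hat m^*_{\mathcal Q}$ minimises $\operatorname{AMSE}_\tau$ among all $\mathcal Q$-rules, simultaneously for all $\tau$ and $F$. The risk of $\hat m^*_{\mathcal P}$ is below $26$ exactly when $\tau\ne\frac12$. The risk of $\hat m^*_{\mathcal C}$ is below $26$ and does not depend on $\tau$.*

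b) *Every $\mathcal P$-rule has risk greater than $13+8\zeta(3)/\kappa^2$. Every $\mathcal C$-rule has risk greater than $16\zeta(3)/\kappa^2$, which is the risk of $\tilde m$.*

c) *The infimum of the risk over all rules, locations and error laws is $\frac{25}2+\frac{128}{15\pi}$ for $\mathcal P$, and $\frac{256}{15\pi}-1$ for $\mathcal C$.*

## 4. Comparison with plug-in weights

A continuous plug-in exponent has the same limit law as a fixed exponent, which is the law found by Antoch et al. (1995). This identifies the asymptotically best $g$.

**Corollary 4.1.** *Assume (1) and (2). Let $g:[0,1]\to[0,\frac12]$ be continuous at $\tau$, and let $\hat\tau=\hat m(q_{1/2})/n$. Then*
$$\operatorname{AMSE}_\tau(\hat m(q_{g(\hat\tau)}))=\rho(\tfrac12-s)+\rho(\tfrac12+s)\ge26,\qquad s=(\tfrac12-g(\tau))(1-2\tau).$$
*Equality holds if and only if $\tau=\frac12$ or $g(\tau)=\frac12$.*

**Proof.** Apply Lemma 3.2 b) first with $\gamma_n=\frac12$ and then with $\gamma_n=g(\hat\tau)$, and use (5). The function $\rho$ is strictly convex on $(0,1)$, because $\rho''(a)=20a^{-6}-3a^{-4}-a^{-3}>0$. ∎

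So $g\equiv\frac12$ is the only continuous choice that is best among plug-in rules at every location. For the six functions studied by Schwaar (2020), the formula gives the following values at $\tau=0.15$, one of the locations simulated there.

| $g(x)$ | $\operatorname{AMSE}_{0.15}$ |
|---|---|
| $0$ | 1950.4 |
| $\lvert x-\frac12\rvert$ | 41.9 |
| $\frac12-2x(1-x)$ | 90.1 |
| $\frac12-\sqrt{x(1-x)}$ | 247.4 |
| $\frac12-2^7(x(1-x))^4$ | 26.7 |
| $\frac12$ | 26 |

The fourth function is the one recommended there. That recommendation rests on simulations with moderate values of $n\delta^2$, which our limits do not describe.

## 5. Conclusion and discussion

For a small interior change with i.i.d. errors, there is a data-driven weight that is asymptotically best at every location and for every error law. A continuous function of the estimated location cannot achieve its gain.

The gain has two limits. A concave $q$ can only select a contact point of the concave majorant, which excludes efficiency. An exponent in $[0,\frac12]$ can only move the least squares estimate towards the middle, which loses at least half of the remaining gain.

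The rule $\hat m^*_{\mathcal Q}$ serves to show that the bounds are sharp; its pilot $\tilde m$ is asymptotically better. For finite Fisher information we have identified the optimal risk as the Brownian expectation (4) and bounded it, but we have not evaluated it in closed form. Fixed changes, bounded $n\delta^2$ and locations tending to the boundary are not covered.

## Appendix A. The distribution-free constant

We keep $M^\pm$, $\Delta$ and $A$ from the proof of Lemma 3.1, and write $b=1-a$. Let $U^\pm(a)$ be the smallest maximiser of $W(\pm t)-at$ on $t\ge0$. Put $U=U^+(A)$ and $L=U^-(1-A)$. By monotonicity, $-L$ and $U$ are the neighbours of $0$ in $\mathcal V_{[-1/2,1/2]}$. Hence $R^{\mathcal C}_\infty=E\min(U,L)^2$.

**The law of $(A,U,L)$.** The function $\Delta$ is locally Lipschitz, with $\Delta'(a)=U^+(a)+U^-(b)$ almost everywhere. Both one-sided maximisers are unique at $a=A$, and hence continuous there. For continuous $\chi$ with compact support in $(0,1)\times(0,\infty)^2$, it follows that
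$$\frac1\epsilon\int_0^1\chi\big(a,U^+(a),U^-(b)\big)\,\Delta'(a)\,1\{0<\Delta(a)<\epsilon\}\,da\longrightarrow\chi(A,U,L)$$
boundedly as $\epsilon\downarrow0$. By (F1) and independence, the expectation of the left side is
$$\int\chi(a,r,l)(r+l)\int_0^\infty f_a(y,r)\,\frac1\epsilon\int_0^\epsilon f_b(y+z,l)\,dz\,dy\ da\,dr\,dl.$$
By dominated convergence, $(A,U,L)$ has the density
$$\frac{2ab}\pi\,\frac{r+l}{(rl)^{3/2}}\int_0^\infty y^2\exp\Big(-\frac{(y+ar)^2}{2r}-\frac{(y+bl)^2}{2l}\Big)dy.$$

**The second moment.** Substitute
$$r=\lambda z,\quad l=\lambda/z,\quad y=\lambda(v-1)/w,\qquad\text{and write } w=z+1/z,\quad x=az-b/z.$$
Since $(a^2z+b^2/z)w=1+x^2$, the integrand in the variables $(a,z,\lambda,v)$ becomes
$$\frac{4ab}\pi\,\frac{\lambda^2(v-1)^2}{zw^2}\exp\Big(-\frac{\lambda(v^2+x^2)}{2w}\Big).$$
Multiply by $r^2=\lambda^2z^2$ and integrate over $\lambda>0$, $v>1$ and $0<z<1$. This gives $E[U^2;U<L,A\in da]=\Gamma(a)\,da$, where
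$$\Gamma(a)=\frac{3072}\pi\,ab\int_0^1zw^3B(x)\,dz,\qquad B(x)=\int_1^\infty\frac{(v-1)^2}{(v^2+x^2)^5}dv.$$

For fixed $z$ we have $ab\,zw^3\,da=(1+xz)(z-x)\,dx$. Using the symmetry between $U$ and $L$, then integrating over $z$ first and using that $B$ is even, we obtain
$$R^{\mathcal C}_\infty=\frac{6144}\pi\int_0^1\!\int_{-1/z}^z(1+xz)(z-x)B(x)\,dx\,dz=\frac{6144}\pi\int_0^\infty\omega(x)B(x)\,dx,$$
where
$$\omega(x)=\frac12+\frac{1-(1-x^2)_+^3}{6x^2}.$$
The substitution $v=1/t$, $x=y/t$ turns this into $\frac{256}\pi\int_0^\infty Q(y)(1+y^2)^{-5}dy$, with
$$Q(y)=24\int_0^1(1-t)^2t^5\omega(y/t)\,dt=\begin{cases}\frac17-\frac{y^2}5+\frac{y^4}3-\frac{y^6}2+\frac{128y^7}{315}-\frac{y^8}{10},&y\le1,\\[4pt]\frac1{14}+\frac1{90y^2},&y\ge1.\end{cases}$$
Replacing $y$ by $1/y$ on $(1,\infty)$ gives
$$R^{\mathcal C}_\infty=\frac{256}\pi\int_0^1\frac{\frac17-\frac{y^2}5+\frac{y^4}3-\frac{y^6}2+\frac{128y^7}{315}-\frac{y^8}{35}+\frac{y^{10}}{90}}{(1+y^2)^5}\,dy.$$
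The even powers contribute $\frac4{63}-\frac\pi{256}$ to the integral, and the odd power contributes $\frac1{315}$. Therefore
$$R^{\mathcal C}_\infty=\frac{256}\pi\Big(\frac1{15}-\frac\pi{256}\Big)=\frac{256}{15\pi}-1.$$
This completes the proof of Theorem 3.1 c). ∎

The same computation gives the bound for exponents at each location $\tau\le\frac12$. The distance from $0$ to $\mathcal V_{[0,1/2-\tau]}$ equals $V_0$ if $A>\frac12$, equals $|V_{1/2-\tau}|$ if $A<\tau$, and equals $\min(U,L)$ otherwise. By (5) and symmetry,
$$R^{\mathcal P}_\infty(\tau)=13+\rho(1-\tau)+\int_\tau^{1-\tau}\Gamma(a)\,da.$$
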